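# On a Moment Proof of the Identification of Bayesian Semiparametric IRT-type Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the identification theorems of San Martín, Jara, Rolin and Mouchart for Rasch-type models with an unrestricted ability distribution. Once the origin of the scale is fixed, the difficulties and the ability distribution are identified by finitely many Poisson probes, or by infinitely many binary items with conditionally *iid* difficulties. Both cases reduce to the moments of the probability of a zero response to the first item. For binary items, one elementary inequality expresses each moment as a countable infimum of identified quantities. This argument needs no law of large numbers and no recovery of the distribution of the difficulties, and it holds for every known continuous, strictly increasing link. Bayesian consistency follows under the same hypotheses.

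**Keywords:** Bayesian identification, Bayesian consistency, Rasch model, Rasch Poisson Count model, moment problem

## 1 Introduction

In the Item Response Theory (IRT) models of Rasch (1960), the response of subject $i$ to item $j$ is governed by the difference $\theta_i-\beta_j$ between an ability and a difficulty. The semiparametric versions draw the abilities from an unknown distribution $G$, and the Bayesian versions place a prior on $G$ and on the difficulties $\boldsymbol\beta$. One then has to ask whether the responses can reveal $(\boldsymbol\beta,G)$.

San Martín, Jara, Rolin and Mouchart (2008), hereafter SJRM, answered this question for Poisson counts and for an infinite sequence of binary items (their Theorems 1 and 3); see also San Martín et al. (2011). Our comparisons refer to the proofs in the 2008 report. For binary items, SJRM recover the differences $\beta_j-\beta_1$ from the logistic form of the likelihood. They then recover the shifted distribution of the difficulties by a general consistency theorem, prove conditional mean-square convergence of the proportion of correct answers, and invert the limiting random test curve. For counts, they combine an $L^1$-density theorem, an induction on conditional 2-completeness, and a theorem of Mouchart and San Martín (2003) on hierarchical models.

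Long tests have also been studied under other hypotheses. Douglas (2001) and He (2023) fix the ability distribution and identify nonparametric item curves asymptotically, by conditioning on test scores. Cui and Xu (2026) obtain rates in multidimensional models, assuming bounded item parameters, sub-Gaussian abilities and an analytic link. These results do not cover an arbitrary unknown $G$.

In this paper we prove both theorems of SJRM by a different route. If the first item could be administered $r$ times independently, the probability of $r$ failures would be the $r$th moment of a bounded monotone function of the ability, and these moments would determine the law of $\theta_i-\beta_1$. An infinite test with *iid* difficulties contains arbitrarily good substitutes for the first item. Because the item curves do not cross, *the error made by using substitutes is bounded by the differences between their marginal failure probabilities and that of the first item*. The error bound is therefore itself identified, which gives the closed formula (5) below. The difficulties are recovered afterwards, by monotonicity alone.

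Several ingredients are old. Mokken (1971) and Sijtsma and Molenaar (1987) estimate reliability by letting items of neighbouring popularity stand in for a replication; this is the approximation above for $r=2$. Cressie and Holland (1983) connect Rasch probabilities with a moment problem. Our lemma contains the usual uniqueness argument for Hausdorff's moment problem, and our Poisson step is an explicit form of the classical identifiability of Poisson mixtures (Feller, 1943; Teicher, 1961). The centering at $\beta_1$ and the restrictions fixing the origin come from SJRM, and the consistency argument is that of Doob (1949). Our contribution is formula (5) and the resulting proof.

The paper proceeds as follows. Sections 2 and 3 describe the identification concept and the models. Section 4 states the identification results, Section 5 derives consistency, and Section 6 concludes. The complete identification proofs are in the Appendix.

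## 2 The Identification Concept

We use Bayesian identification in the sense of Florens et al. (1990). Parameters and observations are defined on one probability space, and all $\sigma$-fields are completed by its null sets. We write $G(x)=G((-\infty,x])$; these random variables generate $\sigma(G)$. Let $\mathcal A=\sigma(\boldsymbol\beta,G)$ and let $\boldsymbol Y_1$ be the response pattern of one subject. The minimal sufficient parameter is
$$
\mathcal A^*=\sigma\{E[f(\boldsymbol Y_1)\mid\mathcal A]: f \text{ bounded and measurable}\}\subset\mathcal A .
$$

**Definition 1** *A function of the parameter is* identified *if it is $\mathcal A^*$-measurable. The parameter $(\boldsymbol\beta,G)$ is* b-identified *by $\boldsymbol Y_1$ if $\mathcal A=\mathcal A^*$. It is* b-identified conditionally on $\beta_1$ *if $\mathcal A=\mathcal A^*\vee\sigma(\beta_1)$.*

SJRM express the conditional notion by requiring that the expectations $E[f(\boldsymbol Y_1,\beta_1)\mid\mathcal A]$ generate $\mathcal A$. Our condition implies theirs, since the $\sigma$-field so generated contains both $\mathcal A^*$ and $\sigma(\beta_1)$.

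Sampling probabilities are identified by definition. Measurable functions, limits and countable infima of identified variables are identified as well. No further property of $\mathcal A^*$ is used in the identification proofs.

## 3 Bayesian Semiparametric Rasch-type Models

### 3.1 Distributional Structure

The items are indexed by $\{1,\dots,n\}$ or by $\{1,2,\dots\}$. Given $\mathcal A$, the abilities are *iid* with distribution $G$. Given $\mathcal A$ and the abilities, the responses $Y_{ij}$ are independent, with probability functions $\pi(\,\cdot\mid\theta_i-\beta_j)$. Thus the patterns $\boldsymbol Y_1,\boldsymbol Y_2,\dots$ are *iid* given $\mathcal A$, and for every finite set $J$ of items,
$$
P[Y_{1j}=y_j \text{ for all } j\in J\mid\mathcal A]=\int\prod_{j\in J}\pi(y_j\mid\theta-\beta_j)\,G(d\theta). \tag{1}
$$
This is the sampling model specified by hypotheses H1–H4 of SJRM. The prior on $(\boldsymbol\beta,G)$ is arbitrary unless a condition is stated. There are two specifications of $\pi$.

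- In the *Rasch Poisson Count model*, $\pi(\,\cdot\mid x)$ is Poisson with mean $e^x$.
- In the *binary model*, $\pi(\,\cdot\mid x)$ is Bernoulli with mean $\Psi(x)$, where $\Psi:\mathbb R\to(0,1)$ is known, continuous and strictly increasing. The Rasch model is the case $\Psi(x)=e^x/(1+e^x)$.

In both models $u(x)=\pi(0\mid x)$ is continuous and strictly decreasing, with values in $(0,1)$.

### 3.2 The Origin of the Scale

A common translation of abilities and difficulties leaves (1) unchanged. We consider three ways of fixing the origin.

**R1.** $\beta_1$ is a.s. a known constant.

**R2.** $G$ has a.s. a finite mean, equal to a known constant $\mu$.

**R3.** $G$ has a known quantile: $\inf\{x:G(x)\ge q\}=x_q$ a.s., for constants $q\in(0,1)$ and $x_q\in\mathbb R$.

## 4 Identification of the Models

### 4.1 Reduction to Moments

Put $\delta_j=\beta_j-\beta_1$ and $F(x)=G(x+\beta_1)$. By (1), the identified probability of a zero response to every item of $J$ is
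$$
p_J=\int\prod_{j\in J}u(x-\delta_j)\,F(dx). \tag{2}
$$
We write $p_j$ for $p_{\{j\}}$, and define the moments
$$
M_r=\int u(x)^r\,F(dx),\qquad r\ge1 .
$$

**Lemma 1** *In either model, suppose that every $M_r$ is identified. Then $(\boldsymbol\beta,G)$ is b-identified by $\boldsymbol Y_1$ conditionally on $\beta_1$, and it is b-identified by $\boldsymbol Y_1$ under any one of R1–R3.*

The moments determine $F$ by polynomial approximation. Once $F$ is known, $p_j$ is a known strictly increasing function of $\delta_j$. Section A of the Appendix gives the proof.

### 4.2 Identification of the Rasch Poisson Count Model

**Theorem 1** *In the Rasch Poisson Count model with $n\ge1$ probes, $(\boldsymbol\beta,G)$ is b-identified by $\boldsymbol Y_1$ conditionally on $\beta_1$. It is b-identified by $\boldsymbol Y_1$ under any one of R1–R3.*

This contains Theorem 1 of SJRM. With $\lambda=e^x$, let
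$$
L(s,k)=\int\lambda^k e^{-s\lambda}\,F(dx),\qquad s\ge1,\quad k=0,1,\dots \tag{3}
$$
The first probe gives all the $L(1,k)$, the exponential series leads from $s$ to $s+\frac12$, and $M_r=L(r,0)$. The proof is in Section B of the Appendix.

### 4.3 Identification of the Binary Model

**Theorem 2** *Consider the binary model with infinitely many items. Suppose that $\beta_1,\beta_2,\dots$ are iid with distribution $H$, conditionally on a possibly random probability measure $H$ on $\mathbb R$. Then $(\boldsymbol\beta,G)$ is b-identified by $\boldsymbol Y_1$ conditionally on $\beta_1$. It is b-identified by $\boldsymbol Y_1$ under any one of R1–R3.*

The logistic case is Theorem 3 of SJRM (see Remark 1 for the meaning of their quantile restriction). The proof, in Section C of the Appendix, has two steps.

(1) Since the item curves do not cross, every set $J$ of $r$ items satisfies
$$
|p_J-M_r|\le\sum_{j\in J}|p_j-p_1| . \tag{4}
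$$

(2) The difficulties return infinitely often to every neighbourhood of $\beta_1$, so the right side of (4) can be made arbitrarily small. Hence $M_r$ is identified, through the formula
$$
M_r=\inf_{|J|=r}\Big\{p_J+\sum_{j\in J}|p_j-p_1|\Big\}\qquad\text{a.s.} \tag{5}
$$

**Remark 1** The statement of Theorem 3 in SJRM abbreviates the quantile restriction to $G(x_q)=q$. Their proof (Section C.5) specifies it as $\inf\{x:G(x)>q\}=\inf\{x:G(x)\ge q\}=x_q$, which implies R3.

For random $H$, the abbreviation alone would not suffice. Let $S,T$ be independent and uniform on $\{0,1\}$, and let $G$ be uniform on $\{S-2,S+2\}$. Given $(S,T)$, draw the difficulties independently from $H=N(T,1)$. Then $G(0)=1/2$, and (1) depends only on $Z=(\beta_j-S)_{j\ge1}$. But $Z$ has the same law given $S=T=0$ as given $S=T=1$. So $S$, the mean of $G$, is not a.s. a function of $Z$ and is not identified.

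For nonrandom $H$ no restriction is needed. By the strong law applied given $\beta_1$, the identified averages $n^{-1}\sum_{j\le n}u(\delta_j)$ converge to $\int u(b-\beta_1)H(db)$, a known strictly increasing function of $\beta_1$.

## 5 Bayesian Consistency

Let $\mathcal Y_{m,n}=\sigma(Y_{ij}:i\le m,\ j\le n)$, and let $h=h(\boldsymbol\beta,G)$ be any integrable function of the parameter. As in SJRM, convergence refers to the joint law of parameters and observations.

**Corollary 1** *In the Rasch Poisson Count model with $n\ge1$ probes, under any one of R1–R3,*
$$
\lim_{m\to\infty}E[h\mid\mathcal Y_{m,n}]=h\qquad\text{a.s. and in }L^1 .
$$

**Corollary 2** *In the binary model, under the hypotheses of Theorem 2 and any one of R1–R3,*
$$
\lim_{m\to\infty}\lim_{n\to\infty}E[h\mid\mathcal Y_{m,n}]=h\qquad\text{a.s. and in }L^1 .
$$

To prove both, let $\mathcal Y$ be generated by all the responses. For bounded $f$, the strong law applied given $\mathcal A$ yields
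$$
m^{-1}\sum_{i\le m}f(\boldsymbol Y_i)\longrightarrow E[f(\boldsymbol Y_1)\mid\mathcal A]\qquad\text{a.s.}
$$
Hence $\mathcal A=\mathcal A^*\subset\mathcal Y$, and $E[h\mid\mathcal Y]=h$. Lévy's martingale theorem states that $E[h\mid\mathcal F_k]\to E[h\mid\bigvee_k\mathcal F_k]$ a.s. and in $L^1$ for increasing $\sigma$-fields $\mathcal F_k$. Applying it in $m$ gives Corollary 1. Applying it in $n$ and then in $m$ gives Corollary 2. Without R1–R3, the same argument gives both limits when $\beta_1$ is added to the conditioning variables. ■

## 6 Concluding Remarks

Both models are identified through the same sequence of moments. One unbounded count supplies all of them, while in a binary test the $r$th moment is supplied by $r$ nearly interchangeable items.

The proof also shows which hypotheses are used. Neither the logistic form nor the prior independence of $G$ and $H$ plays a role. The *iid* assumption in Theorem 2 serves only to give $\liminf_{j\to\infty}|\beta_j-\beta_1|=0$ a.s., and may be replaced by that condition. We have not considered partial identification from finitely many binary items, the subject of Theorem 2 of SJRM.

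## Appendix

## A Proof of Lemma 1

STEP 1: *$F$ is identified.* By hypothesis, $\int f(u(x))F(dx)$ is identified for every polynomial $f$. By Weierstrass's approximation theorem, the same holds for every continuous $f$ on $[0,1]$. Fix $a\in\mathbb R$ and let continuous functions $0\le f_k\le1$ decrease to the indicator of $[u(a),1]$. Since $u(x)\ge u(a)$ exactly when $x\le a$, the integrals converge to $F(a)$, which is therefore identified.

STEP 2: *Each $\delta_j$ is identified.* By Step 1, $\varphi(d)=\int u(x-d)F(dx)$ is identified for each fixed $d\in\mathbb R$. The function $\varphi$ is strictly increasing and $p_j=\varphi(\delta_j)$, so
$$
\{\delta_j\le d\}=\{p_j\le\varphi(d)\}\in\mathcal A^* .
$$

STEP 3: *The origin.* We have $\beta_j=\beta_1+\delta_j$ and $G(x)=F(x-\beta_1)$, the latter being measurable in $(F,\beta_1)$ by right-continuity. Hence $\mathcal A=\mathcal A^*\vee\sigma(\beta_1)$. Under R1, $\beta_1$ is constant. Under R2 and R3, respectively,
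$$
\beta_1=\mu-\int x\,F(dx),\qquad\qquad \beta_1=x_q-\inf\{a\in\mathbb Q:F(a)\ge q\}.
$$
In each case $\beta_1$ is identified, so $\mathcal A=\mathcal A^*$. ■

## B Proof of Theorem 1

The variables $L(1,k)=k!\,P[Y_{11}=k\mid\mathcal A]$ are identified. For $s\ge1$, expanding the factor $e^{-\lambda/2}$ gives
$$
L\big(s+\tfrac12,k\big)=\sum_{l=0}^\infty\frac{(-1/2)^l}{l!}\,L(s,k+l).
$$
Termwise integration is valid because the absolute values of the integrands sum to
$$
\lambda^ke^{-(s-1/2)\lambda}\le\lambda^ke^{-\lambda/2}\le2^kk! .
$$
By induction, $L(s,k)$ is identified for all $k$ and all $s\in\{1,\frac32,2,\dots\}$. Since $u(x)=e^{-\lambda}$, we have $M_r=L(r,0)$, and Lemma 1 applies. ■

## C Proof of Theorem 2

Fix $r\ge1$. For a set $J$ of $r$ items, put $e_J=\sum_{j\in J}|p_j-p_1|$.

STEP 1: *Inequality (4).* For numbers in $[0,1]$, replacing one factor at a time gives $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$. Since $u$ is monotone, $u(x-\delta_j)-u(x)$ has the same sign for all $x$. Therefore, by (2),
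$$
|p_J-M_r|\le\sum_{j\in J}\int|u(x-\delta_j)-u(x)|\,F(dx)=\sum_{j\in J}|p_j-p_1|=e_J .
$$
Equivalently,
$$
M_r\le p_J+e_J\le M_r+2e_J . \tag{6}
$$

STEP 2: *Formula (5).* Condition on $H$ and let $B$ be an open interval with rational endpoints. If $H(B)=0$, then a.s. $\beta_1\notin B$. If $H(B)>0$, then a.s. $\beta_j\in B$ for infinitely many $j$, by the Borel–Cantelli lemma. There are countably many such intervals, so a.s. every neighbourhood of $\beta_1$ contains $\beta_j$ for infinitely many $j$.

On this event $\delta_j\to0$ along a subsequence, and along it $p_j\to p_1$ by dominated convergence. Taking $r$ distinct indices far along the subsequence shows that $\inf_{|J|=r}e_J=0$, and (6) gives (5). Thus $M_r$ is a.s. a countable infimum of identified variables, and Lemma 1 applies. ■
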